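\documentclass[a4paper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A short proof of a corrected quantum Popov criterion for sector bounded non-quadratic Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper corrects Petersen's Popov criterion for nonlinear open quantum systems and gives a short proof of the corrected result. The criterion concerns a stable linear quantum system perturbed by a non-negative, quadratically bounded Hamiltonian with a sector bounded first derivative and bounded second derivatives. Two examples show that the scalar frequency domain condition printed in 2013 does not imply robust mean square stability. We prove this conclusion, for the same systems and perturbations and within the same formal operator calculus, under a $2\times2$ frequency domain condition. The original commutator expansions are replaced by one chain rule which holds up to bounded operators. The original conclusion for a saturated Kerr cavity is recovered in full.
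\end{abstract}

\section{Introduction} \label{sec:intro}
An optical cavity with a saturating Kerr medium can be modelled as a linear open quantum system whose Hamiltonian has a sector bounded non-quadratic perturbation. Its classical counterpart is a Lur'e system, for which the small gain theorem and the Popov criterion are standard stability tests; e.g., see \cite{KHA}. Building on the dissipativity theory of \cite{JG}, the paper \cite{PUJ} proposes a quantum small gain test, and the paper \cite{JPU} obtains a quantum Popov test for quadratic perturbations. Related work treats performance bounds \cite{XPD} and other descriptions of the nonlinearity \cite{VP,SVP}. The main theorem of Petersen's paper \cite{PET}, its Theorem~2, is a Popov test for non-quadratic perturbations.\footnote{All comments on \cite{PET}, and all numbers quoted from it, refer to the 2013 arXiv text. We have not examined the 2017 journal version.} The argument given there, which is the only one we know of, uses eight lemmas, the strict positive real lemma and three completions of operator squares.

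That theorem cannot be proved as printed, because it is false. Its frequency domain condition has the wrong sign. Also, the condition involves only one entry of a $2\times2$ transfer function matrix, so that changing the sign does not repair it. We give a counterexample for each defect. We then prove the theorem with the matrix condition in place of the scalar one, leaving the conclusion and all other hypotheses as they are. The matrix condition holds whenever the Lyapunov matrix needed by the sign-corrected argument of \cite{PET} exists. Thus every case which that argument can establish is covered.

The simplification comes from the fact that mean square stability tolerates an additive constant in the Lyapunov inequality. The smoothness hypotheses imply that the derivative of the perturbation commutes with the annihilation and creation operators up to bounded errors. Once these errors are discarded, the nominal generator obeys the ordinary chain rule. This takes a few lines to prove and handles the Hamiltonian and dissipative terms together. It removes the double commutator formulas and second order expansions in Lemmas 2--5 of \cite{PET}, as well as the estimates of the terms which they produce.

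The other ingredients are known. The form of the Lyapunov operator, the one remaining completion of an operator square and the matrix frequency condition come from James, Petersen and Ugrinovskii \cite{JPU}, where commutator decompositions of chain rule type are assumed and then verified for quadratic perturbations. The first order commutator formula from which we start is standard and is also used in \cite{PET,VP}. Calculating modulo bounded operators is a familiar device in symbol calculus. So that no step rests on a quoted theorem, we also prove the positive real lemma that we need, by the classical variational argument; e.g., see \cite{WIL}.

Section \ref{sec:systems} defines the systems, states the corrected criterion and proves it. Section \ref{sec:example} treats the Kerr cavity and the two counterexamples, and Section \ref{sec:conclusions} concludes the paper.

\section{Robust Stability under Non-quadratic Perturbations} \label{sec:systems}
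We write $^*$ for the adjoint of an operator or the conjugate of a number, $^\#$ for this operation applied entrywise, and $^\dagger$ for $^\#$ followed by transposition. Let $a$ be a vector of $n$ annihilation operators and put
\[
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix},
\]
where block sizes are determined by the context. Then $x^\#=\Sigma x$, and the canonical commutation relations read
\begin{equation}\label{CCR}
[x_j,x_k^*]=J_{jk},\qquad [x_j,x_k]=(J\Sigma)_{jk}.
\end{equation}
A matrix $A$ is \emph{doubled-up} if $\Sigma A^\#\Sigma=A$. This property holds for $iJ$ and is preserved by products, adjoints and real linear combinations.

Following \cite{PET}, we consider an open quantum system $(S,L,H)$ with
\begin{equation}\label{system}
H=\tfrac12x^\dagger Mx+f,\qquad
\begin{bmatrix}L\\L^\#\end{bmatrix}=Nx,
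\end{equation}
where $M=M^\dagger$ and $N$ are known doubled-up matrices with first block rows $[M_1~M_2]$ and $[N_1~N_2]$. The perturbation is a series
\begin{equation}\label{series}
f=\sum_{k,\ell\geq0}S_{k\ell}z^k(z^*)^\ell,\qquad S_{k\ell}=S_{\ell k}^*,
\end{equation}
in a scalar operator $z=\tilde Ex$, where $\tilde E=[E_1~E_2]$ is known. Let $\partial$ and $\bar\partial$ denote termwise differentiation in $z$ and $z^*$, and put $w=\partial f$. The symmetry of the coefficients gives $\bar\partial f=w^*$.

Fix $\gamma,\beta>0$ and $\delta_1,\delta_2,\delta_3\geq0$. The set $\cW$, which is called $\cW_2$ in \cite{PET}, consists of the series (\ref{series}) satisfying
\begin{gather}
(w-z^*/\gamma)^*(w-z^*/\gamma)\leq zz^*/\gamma^2+\delta_1,\label{sector}\\
(\partial w)^*\partial w\leq\delta_2,\qquad
(\bar\partial w)^*\bar\partial w\leq\delta_3,\label{smooth}\\
0\leq f\leq\beta zz^*.\label{growth}
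\end{gather}
The generator of the system is $\cG(X)=\cG_0(X)-i[X,f]$, where
\begin{align*}
\cG_0(X)={}&-i[X,\tfrac12x^\dagger Mx]\\
&+\tfrac12\sum_k\big(L_k^*[X,L_k]+[L_k^*,X]L_k\big).
\end{align*}

We work in the formal operator calculus of \cite{PET}, which has two conventions. First, operator identities and inequalities are read on a common invariant dense domain, on which adjoints and commutators of the series may be taken term by term. Second, expectations under the Heisenberg evolution obey
\begin{equation}\label{evolution}
\frac{d}{dt}\langle X(t)\rangle=\langle\cG(X)(t)\rangle.
\end{equation}
These conventions enter \cite{PET} through its Lemmas 4 and 5 and its Lemma 1, respectively.

\begin{definition}\label{D1}
The system (\ref{system}) is \emph{robustly mean square stable} if there are constants $c_1,c_2>0$ and $c_3\geq0$, independent of $f\in\cW$ and of the initial state, such that
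\[
\langle x(t)^\dagger x(t)\rangle\leq c_1e^{-c_2t}\langle x^\dagger x\rangle+c_3\quad\forall t\geq0.
\]
\end{definition}

To state the frequency domain conditions, let $\theta\geq0$ and define the doubled-up matrices
\begin{gather*}
F=-iJM-\tfrac12JN^\dagger JN,\qquad
C=\begin{bmatrix}\tilde E^\#\Sigma\\ \tilde E\end{bmatrix},\\
B=-iJC^\dagger,\qquad K=C(I+\theta F).
\end{gather*}
Note that $Cx=[z^*~z]^T$. Also, let
\begin{align*}
T(s)&=C(sI-F)^{-1}B,\\
\Pi(\omega)&=(1+i\theta\omega)T(i\omega)+(1-i\theta\omega)T(i\omega)^\dagger.
\end{align*}
Since $\Sigma J=-J\Sigma$, the scalar transfer function of \cite{PET} is
\[
G(s)=2i\tilde E^\#\Sigma(sI-F)^{-1}\Sigma J\tilde E^T=2T_{11}(s).
\]
In this notation, Theorem 2 of \cite{PET} asserts robust mean square stability when $F$ is Hurwitz and
\begin{equation}\label{printed}
\gamma+2\Pi_{11}(\omega)>0\quad\forall\omega\in[-\infty,\infty].
\end{equation}
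Proposition \ref{P1} below shows that this condition is insufficient, as is its sign-corrected version
\begin{equation}\label{reversed}
\gamma-2\Pi_{11}(\omega)>0\quad\forall\omega\in[-\infty,\infty].
\end{equation}
The corrected criterion is the following.

\begin{theorem}\label{T1}
Suppose that $F$ is Hurwitz and that, for some $\theta\geq0$,
\begin{equation}\label{popov}
\gamma I-\Pi(\omega)>0\quad\forall\omega\in\mathbb{R}.
\end{equation}
Then, under the above conventions, the system (\ref{system}) with $f\in\cW$ is robustly mean square stable.
\end{theorem}

Apart from the order of the two channels, (\ref{popov}) is condition (32) of \cite{JPU} with $2\gamma$ in place of $\gamma$. The proof uses three lemmas. The first is the chain rule, and the other two are standard facts about the nominal system.

A \emph{linear form} is a complex linear combination of the $x_j$. By (\ref{CCR}), the commutator of two linear forms is a number. We call a map \emph{admissible} if it is a finite sum of maps
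\[
X\mapsto g[h,X]\quad\mbox{and}\quad X\mapsto[h,X]g,
\]
where $g,h$ are linear forms not depending on $f$. Since $[gh,X]=g[h,X]+[g,X]h$, commutation with a fixed quadratic form in $x$ is admissible. Hence so is $\cG_0$. We write $X\simeq Y$ if $X-Y$ is bounded, with a bound on its norm which is independent of $f\in\cW$.

\begin{lemma}\label{L1}
If $\cD$ is admissible, $f\in\cW$, and $y_1,y_2$ are fixed linear forms, then
\begin{align}
\cD(f)&\simeq\cD(z)w+w^*\cD(z^*),\label{chain}\\
\cD(y_1y_2)&\simeq\cD(y_1)y_2+y_1\cD(y_2).\label{product}
\end{align}
\end{lemma}

\noindent{\em Proof:}
For a linear form $h$ and a series $\phi$ in the monomials $z^k(z^*)^\ell$, the product rule for commutators gives
\[
[h,\phi]=[h,z]\,\partial\phi+[h,z^*]\,\bar\partial\phi.
\]
Taking $\phi=w$ and using (\ref{smooth}), we see that $gw\simeq wg$ for every linear form $g$. Taking adjoints, the same holds for $w^*$. Taking $\phi=f$ gives
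\[
[h,f]=[h,z]w+w^*[h,z^*].
\]
Multiply this identity by $g$ on the left and move $g$ past $w^*$, or multiply it on the right and move $g$ past $w$. This proves (\ref{chain}) for each summand of $\cD$. The same step applied to $[h,y_1y_2]=[h,y_1]y_2+y_1[h,y_2]$ proves (\ref{product}).
\hfill$\Box$

\begin{lemma}\label{L2}
If $P$ is Hermitian and doubled-up, then $[x,\frac12x^\dagger Px]=JPx$. Also, $\cG_0(x)=Fx$.
\end{lemma}

\noindent{\em Proof:}
By (\ref{CCR}),
\[
[x,x^\dagger Px]=JPx+J\Sigma P^Tx^\#=2JPx.
\]
In particular, the Hamiltonian part of $\cG_0(x)$ is $-iJMx$. The columns of $JN^\dagger$ are the vectors $[x,L_k^*]$ followed by the vectors $[x,L_k]$. Thus the remaining part is
\[
-\tfrac12\sum_k\big([x,L_k^*]L_k-[x,L_k]L_k^*\big)=-\tfrac12JN^\dagger JNx,
\]
as required.
\hfill$\Box$

\begin{lemma}[Positive real lemma]\label{L3}
Under the hypotheses of Theorem \ref{T1}, there are a doubled-up matrix $P>0$ and a number $\epsilon>0$ such that, with $R=K+B^\dagger P$,
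\begin{equation}\label{riccati}
Q:=PF+F^\dagger P+\gamma^{-1}R^\dagger R\leq-\epsilon I.
\end{equation}
\end{lemma}

\noindent{\em Proof:}
We have $(1+\theta s)T(s)=K(sI-F)^{-1}B+\theta CB$, and $CB$ is skew-Hermitian. Thus $\Pi(\omega)$ is the sum of $K(i\omega I-F)^{-1}B$ and its adjoint. It is continuous and vanishes at infinity, so $\Pi(\omega)\leq(\gamma-2\eta)I$ for some $\eta>0$ and all $\omega$.

For $\xi_0\in\mathbb{C}^{2n}$ and $v\in L^2([0,\infty),\mathbb{C}^2)$, let $\dot\xi=F\xi+Bv$ with $\xi(0)=\xi_0$, and put
\begin{gather*}
\sigma(\xi,v)=2\re(v^\dagger K\xi)-\gamma|v|^2+\epsilon|\xi|^2,\\
\Phi(\xi_0,v)=\int_0^\infty\sigma(\xi,v)\,dt.
\end{gather*}
As $F$ is Hurwitz, $\Phi$ is a bounded Hermitian form in $(\xi_0,v)$. For small $\epsilon>0$, Plancherel's identity gives $\Phi(0,v)\leq-\eta\|v\|^2$. Completing the square in $v$ therefore shows that
\[
\max_v\Phi(\xi_0,v)=\xi_0^\dagger P\xi_0
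\]
for a Hermitian matrix $P$. The choice $v=0$ shows that $P>0$. Since $F,B,K$ are doubled-up, $\Phi(\Sigma\xi_0^\#,\Sigma v^\#)=\Phi(\xi_0,v)$, and so $P$ is doubled-up.

Using a constant input $v_0$ on $[0,\tau]$ and the maximizing input afterwards, we obtain
\[
\int_0^\tau\sigma(\xi,v_0)\,dt+\xi(\tau)^\dagger P\xi(\tau)-\xi_0^\dagger P\xi_0\leq0.
\]
Dividing by $\tau$ and letting $\tau\to0$ gives
\[
\sigma(\xi_0,v_0)+2\re\big(\xi_0^\dagger P(F\xi_0+Bv_0)\big)\leq0.
\]
The choice $v_0=R\xi_0/\gamma$ yields (\ref{riccati}).
\hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{T1}.}
Take $P$ from Lemma \ref{L3} and define
\begin{gather*}
U=\tfrac12x^\dagger Px,\qquad V=U+\theta f,\\
\cD(X)=\theta\cG_0(X)+i[X,U].
\end{gather*}
The map $\cD$ is admissible and preserves adjoints. Since $[f,f]=0$,
\begin{equation}\label{split}
\cG(V)=\cG_0(U)+\cD(f).
\end{equation}
For the first term, (\ref{product}) and Lemma \ref{L2} give
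\begin{equation}\label{nominal}
\cG_0(U)\simeq\tfrac12x^\dagger(PF+F^\dagger P)x.
\end{equation}
For the second term, put $r=z+\cD(z)$ and expand (\ref{sector}) as
\[
0\leq zw+w^*z^*-\gamma w^*w+\gamma\delta_1.
\]
Adding this to (\ref{chain}), we obtain a constant $\lambda_0$, independent of $f$, such that
\begin{align}
\cD(f)&\leq rw+w^*r^*-\gamma w^*w+\lambda_0\nonumber\\
&\leq\gamma^{-1}rr^*+\lambda_0.\label{square}
\end{align}
The last step is the inequality $(r-\gamma w^*)(r-\gamma w^*)^*\geq0$. By Lemma \ref{L2},
\[
[r^*~r]^T=C(I+\theta F+iJP)x=Rx,
\]
so that $rr^*\simeq\frac12(rr^*+r^*r)=\frac12x^\dagger R^\dagger Rx$. Combining (\ref{riccati})--(\ref{square}) now gives
\[
\cG(V)\leq\tfrac12x^\dagger Qx+\lambda\leq-\tfrac{\epsilon}{2}x^\dagger x+\lambda
\]
with $\lambda\geq0$ independent of $f$.

By (\ref{growth}) and $zz^*\leq x^\dagger C^\dagger Cx$, we have $b_1x^\dagger x\leq V\leq b_2x^\dagger x$, where
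\[
b_1=\tfrac12\lambda_{\min}(P),\qquad b_2=\tfrac12\lambda_{\max}(P)+\theta\beta\|C\|^2.
\]
Hence $\cG(V)\leq-c_2V+\lambda$ with $c_2=\epsilon/(2b_2)$. Integrating (\ref{evolution}) gives $\langle V(t)\rangle\leq e^{-c_2t}\langle V\rangle+\lambda/c_2$. The estimate in Definition \ref{D1} follows with $c_1=b_2/b_1$ and $c_3=\lambda/(b_1c_2)$.
\hfill$\Box$

\medskip
The next two observations compare Theorem \ref{T1} with \cite{PET}. They are not part of its proof.

\begin{observation}\label{O1}
Two steps in \cite{PET} account for the failure of (\ref{printed}). First, in the display following its equation (45), the term $2iPJ\Sigma\tilde E^T$ should have a minus sign, because $\Sigma J=-J\Sigma$. Second, the solution of its inequality (44) is asserted to be doubled-up. The positive real lemma does not provide this, since the single channel used there lacks that symmetry.

With the sign corrected, the argument of \cite{PET} needs a doubled-up matrix $P_0>0$ such that
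\begin{equation}\label{old}
P_0F+F^\dagger P_0+\gamma^{-1}\rho^\dagger\rho<0,
\end{equation}
where $\rho=\tilde E^\#\Sigma(I+\theta F+2iJP_0)$. \emph{Theorem \ref{T1} applies whenever such a matrix exists.} Indeed, $F$ is then Hurwitz, and for $P=2P_0$ the rows of $R$ are $\rho$ and $\rho^\#\Sigma$. Adding (\ref{old}) to its image under $A\mapsto\Sigma A^\#\Sigma$ gives $Q<0$. For $0\neq v\in\mathbb{C}^2$ and $\xi=(i\omega I-F)^{-1}Bv$, the number $\xi^\dagger P(F\xi+Bv)$ is purely imaginary. Therefore
\[
v^\dagger(\Pi(\omega)-\gamma I)v=\xi^\dagger Q\xi-\gamma|v-R\xi/\gamma|^2<0,
\]
which is (\ref{popov}).
\end{observation}

\begin{observation}\label{O2}
The sign-corrected scalar test (\ref{reversed}) is sufficient, for Hurwitz $F$, in two common situations. If $z=z^*$, then all four entries of $\Pi$ are equal, and (\ref{popov}) is equivalent to (\ref{reversed}). If $M_2=0$, $N_2=0$ and one of $E_1,E_2$ is zero, then $T$ is diagonal. The doubled-up symmetry gives $\Pi_{22}(\omega)=\Pi_{11}(-\omega)$, so (\ref{popov}) becomes
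\[
\re[(1+i\theta\omega)G(i\omega)]<\gamma\quad\forall\omega\in\mathbb{R}.
\]
This is less restrictive than (\ref{reversed}), which has $\gamma/2$ on the right.
\end{observation}

\section{Analysis of Kerr and Detuned Optical Cavities} \label{sec:example}
The saturated Kerr cavity of \cite{PET} is the case
\[
n=1,\quad M=0,\quad L=\sqrt\kappa\,a,\quad z=a^*,
\]
with the saturation modelled by the assumption $f\in\cW$. Here $C=I$ and $F=-\frac\kappa2I$. The choice $\theta=2/\kappa$ gives $K=0$ and hence $\Pi=0$. By Theorem \ref{T1}, this cavity is robustly mean square stable for every $\kappa>0$ and $\gamma>0$, as claimed in \cite{PET}. In this case, (\ref{riccati}) holds with $P=\frac{\gamma\kappa}{2}I$ and $\epsilon=\gamma\kappa^2/4$. The proof then gives
\[
c_1=1+\frac{8\beta}{\gamma\kappa^2},\qquad c_2=\frac{\kappa}{2c_1}.
\]

We now turn to the counterexamples. Let
\[
q_j=\frac{a_j+a_j^*}{\sqrt2},\qquad p_j=\frac{a_j-a_j^*}{i\sqrt2},
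\]
and consider two detuned cavity systems with $L=\sqrt2\,a$:
\begin{align*}
\mbox{(A)}&\quad n=1,~M=-I,~z=q_1;\\
\mbox{(B)}&\quad n=2,~M=\diag(-1,1,-1,1),~z=q_1+iq_2.
\end{align*}
Their instability will be shown using quadratic Hamiltonians and coherent initial states, so it involves no question of convergence.

\begin{proposition}\label{P1}
Let $\beta\geq1$, $\delta_3\geq1$ and $\theta=\frac12$. For both (A) and (B), the matrix $F$ is Hurwitz and (\ref{printed}) holds for every $\gamma>0$. For (B), condition (\ref{reversed}) also holds for every $\gamma>0$. However, each system is robustly mean square stable if and only if $\gamma>2$, and this is exactly the range in which (\ref{popov}) holds.
\end{proposition}

\noindent{\em Proof:}
For (A) and (B) respectively, $F+I$ equals $\diag(i,-i)$ and $\diag(i,-i,-i,i)$, so $F$ is Hurwitz. The corresponding matrices $C$ are
\[
\frac1{\sqrt2}\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
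\frac1{\sqrt2}\begin{bmatrix}1&-i&1&-i\\1&i&1&i\end{bmatrix}.
\]
Multiplying out gives
\[
T(s)=\frac{W}{s^2+2s+2},\qquad\Pi(\omega)=\frac{4W}{4+\omega^4},
\]
where
\[
W=\begin{bmatrix}1&1\\1&1\end{bmatrix}\mbox{ for (A)},\qquad
W=\begin{bmatrix}0&2\\2&0\end{bmatrix}\mbox{ for (B)}.
\]
Thus $\Pi_{11}\geq0$ for (A) and $\Pi_{11}=0$ for (B), which proves the statements about (\ref{printed}) and (\ref{reversed}). In both cases the largest eigenvalue of $W$ is $2$. Hence (\ref{popov}) holds exactly when $\gamma>2$, and stability then follows from Theorem \ref{T1}.

Now consider $f=kzz^*$, for which $w=kz^*$, $\partial w=0$ and $\bar\partial w=k$. This perturbation belongs to $\cW$ when
\[
0\leq k\leq\min\{2/\gamma,\ \beta,\ \sqrt{\delta_3}\}.
\]
In both systems the first mode evolves on its own, with Hamiltonian $-\frac12(q_1^2+p_1^2)+kq_1^2$. Therefore
\begin{equation}\label{means}
\frac d{dt}\begin{bmatrix}\langle q_1\rangle\\ \langle p_1\rangle\end{bmatrix}
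=\begin{bmatrix}-1&-1\\1-2k&-1\end{bmatrix}
\begin{bmatrix}\langle q_1\rangle\\ \langle p_1\rangle\end{bmatrix}.
\end{equation}
If $\gamma\leq2$, we may take $k=1$. Then $\langle q_1-p_1\rangle$ is constant in time, and a coherent initial state makes it as large as we wish. Since
\[
\langle x^\dagger x\rangle\geq\langle q_1^2+p_1^2\rangle\geq\tfrac12\langle q_1-p_1\rangle^2
\]
at all times, no constant $c_3$ satisfies Definition \ref{D1}.
\hfill$\Box$

\medskip
The instability can also be exponential. For $\gamma=1/5$, $\beta=5$ and $\delta_3=25$, we may take $k=5$, and the matrix in (\ref{means}) then has the eigenvalue $2$. This perturbation satisfies $w^*w=zz^*/\gamma^2$, and system (B) has $G=0$. Hence (B) is also a counterexample to the scalar small gain test as quoted in Theorem 1 of \cite{PET}.

\section{Conclusions} \label{sec:conclusions}
The non-quadratic quantum Popov criterion of \cite{PET} fails with its printed scalar condition, but holds for the same class of perturbations under the matrix condition (\ref{popov}). In the formal calculus of that paper, the nonlinear part of the proof reduces to a chain rule modulo bounded operators and one completed square. The corrected criterion confirms the stability of the saturated Kerr cavity for all positive $\kappa$ and $\gamma$, and it gives the exact stability threshold for both counterexamples.

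\end{document}
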